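\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lo}{\underline{a}}
\newcommand{\hi}{\overline{a}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\esssup}{ess\,sup}
\DeclareMathOperator{\essinf}{ess\,inf}

\title{A Short Proof that Support Vector Machines Minimise KL Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Silajev recently showed that the dual problems of support vector classification, support vector regression and kernel ridge regression minimise a Kullback-Leibler (KL) divergence between Gaussian measures, in finite or infinite dimension. That proof rests on Fenchel duality, two interchange theorems for integral functionals and the Feldman--H\'ajek theorem. We prove the same result, under the same hypotheses, without any of these. Completing one square gives a formula for the duality gap. At a dual minimiser, moving mass from one event to another shows that the gap closes. At the interpolant of the targets, the gap is the KL divergence.
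\end{abstract}

\section{Introduction}\label{introduction}

A support vector machine (SVM) fits a predictor $\langle w,\phi(x)\rangle+b$ to data $(x_j,y_j)$ by minimising $\frac12\|w\|^2+C\sum_j l(y_j,\langle w,\phi(x_j)\rangle+b)$, where $\phi$ is a feature map and $C\ge0$. The losses for classification and for regression are
\begin{equation}\label{losses}
l_{\text{bin}}(y,x):=\max(0,\sign(y)(y-x)),\qquad l_{\text{reg}}(y,x):=\max(0,|y-x|-\varepsilon),
\end{equation}
with $\varepsilon>0$ and $\sign(0)=0$.

Probabilistic accounts of this problem include the Gaussian process model of \citet{sollich} and the maximum entropy discrimination of \citet{med}. \citet{silajev} gave an account of the dual problem, with the sample replaced by a general distribution. The main result of that paper has two halves. The first derives the dual, proves strong duality and describes the optimal solutions. The second shows that, for targets in the Cameron--Martin space, the dual objective is a KL divergence up to sign and an additive constant.

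The known proofs of the first half go through infinite dimensional convex analysis. \citet{devito} obtained optimality conditions for general distributions, and \citet[Theorem 3.1]{salzo} derived the regression dual, for more general losses and regularisers, from Fenchel--Rockafellar duality. \citet{silajev} also uses Fenchel duality, and computes the three conjugates and the sub-differentials it calls for, with the help of the interchange theorems of \citet{rockafellar} and \citet{bui}. A minimax theorem could stand in for Fenchel duality, but that trades one general duality theorem for another. For the second half, \citet{silajev} invokes the Feldman--H\'ajek theorem and the divergence formula of \citet{minh}.

We obtain both halves from one identity for the duality gap, and use no duality, minimax or interchange theorem. Two observations make this possible. First, the interval of optimal offsets, which is computed as a consequence of strong duality in \citet{silajev}, can be used to prove it: if the endpoints were in the wrong order, a transfer of mass would improve the dual minimiser. Second, the divergence is itself a duality gap, namely the gap between the dual variable and the interpolant of the targets.

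The result and its setting are Silajev's, and our ingredients have precedents. The gap identity is the usual sum of two Fenchel--Young inequalities; see \citet{rifkin} and \citet{list} for duality gaps and optimality conditions on finite samples. The transfer of mass is a version, for general distributions, of the pair update of \citet{platt} and the two-threshold optimality test of \citet{keerthi}. Lemma~\ref{shift} is proved by the standard exponential tilting argument for the formula of \citet{cameron}; see \citet[Chapter 14]{janson}. Our contribution is the short proof that these ideas give together.

Section~\ref{preliminaries} fixes the notation. Section~\ref{theory} proves the main result, as Theorems~\ref{duality} and~\ref{divergence}, and then treats kernel ridge regression and finite samples. Section~\ref{conclusion} compares the two proofs in Table~\ref{summary}. Three standard lemmas are proved in full in Section~\ref{appendix}.

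\section{Preliminaries}\label{preliminaries}

\subsection{Kullback-Leibler Divergence}

For probability measures $\mathbb{Q}\ll\mathbb{P}$ we put $D[\mathbb{Q}\|\mathbb{P}]:=\E_{\mathbb{Q}}[\ln(d\mathbb{Q}/d\mathbb{P})]$, and $D_V[\mathbb{Q}\|\mathbb{P}]$ denotes the divergence between the two laws of a random variable $V$. Densities of product measures multiply, so $D_{V,V'}=D_V+D_{V'}$ when $V$ and $V'$ are independent under both measures.

\subsection{Hilbert Spaces of Random Variables}

We work in the setting of \citet{silajev}. On a probability space $(\Omega,\mathcal{F},\mathbb{P})$, let $X$ be a predictor whose law $\mathbb{P}_X$ has $L^2(\mathbb{P}_X)$ separable, and let $Y$ be a square integrable real target. Unmarked expectations, norms and inner products are those of $L^2(\mathbb{P})$, and relations between random variables hold almost surely.

Let $Z=\sum_i\sqrt{\lambda_i}Z_i\phi_i$ be a centred Gaussian element of $L^2(\mathbb{P}_X)$, independent of $(X,Y)$. Here the $Z_i$ are independent standard normal variables, the $\phi_i$ are orthonormal and $\sum_i\lambda_i<\infty$. Terms with $\lambda_i=0$ are omitted. We use the separable Hilbert spaces
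\[
\Phi:=L^2(\Omega,\sigma(X,Y),\mathbb{P}),\qquad \mathcal{W}:=L^2(\Omega,\sigma(Z),\mathbb{P}),\qquad \mathcal{G}:=\overline{\operatorname{span}}\{Z_i\}\subseteq\mathcal{W}.
\]
The variables $e_i:=\phi_i(X)$ are orthonormal in $\Phi$. By independence the products $Z_ie_i$ are orthonormal too, so the real random variable $Z(X):=\sum_i\sqrt{\lambda_i}Z_ie_i$ exists as a limit in $L^2(\mathbb{P})$. We also need a $\Phi$-valued variable and its covariance operator:
\[
Z_X(\omega):=\sum_i\sqrt{\lambda_i}Z_i(\omega)e_i,\qquad Kh:=\sum_i\lambda_i\langle h,e_i\rangle e_i.
\]
The first series converges in $\Phi$ almost surely, because $\sum_i\lambda_iZ_i^2$ has finite mean. Since $Z_i=\langle Z_X,e_i\rangle/\sqrt{\lambda_i}$, every element of $\mathcal{G}$ is a measurable function of $Z_X$. As usual, $Z_X\sim N_\Phi(\mu,K)$ means that $\langle Z_X,h\rangle\sim N(\langle\mu,h\rangle,\langle h,Kh\rangle)$ for all $h\in\Phi$.

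\begin{lemma}[Feature Operator]\label{operator}
The map $TW:=\E[WZ(X)|X]$ is a bounded operator from $\mathcal{W}$ to $\Phi$. It satisfies $TZ_i=\sqrt{\lambda_i}e_i$, $T^*h=\langle Z_X,h\rangle\in\mathcal{G}$ and $TT^*=K$.
\end{lemma}

\begin{lemma}[Gaussian Shift]\label{shift}
For $U,W\in\mathcal{G}$ we have $D[N_\Phi(TU,K)\|N_\Phi(TW,K)]=\frac12\|U-W\|^2$.
\end{lemma}

\section{Theory}\label{theory}

\subsection{Primal Problem}

With $l$ one of the losses in \eqref{losses}, the primal problem is to minimise
\begin{equation}\label{primal}
L(W,b):=\tfrac12\|W\|^2+C\,\E[l(Y,TW+b)]\qquad\text{over }(W,b)\in\mathcal{W}\times\mathbb{R}.
\end{equation}
To treat the two losses together, we define bounds $\lo\le0\le\hi$ and a convex Lipschitz penalty $\rho$:
\[
\begin{array}{llll}
\text{classification:}&\lo:=-C\,\mathbb{I}\{Y<0\},&\hi:=C\,\mathbb{I}\{Y>0\},&\rho(a):=0,\\[2pt]
\text{regression:}&\lo:=-C,&\hi:=C,&\rho(a):=\varepsilon|a|.
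\end{array}
\]
In both cases
\begin{equation}\label{max}
C\,l(Y,x)=\ell(Y-x),\qquad\text{where }\ \ell(r):=\max_{\lo\le a\le\hi}\{ar-\rho(a)\}.
\end{equation}
Indeed, the maximand is linear on each side of $0$, so it is enough to compare its values at $\lo$, $0$ and $\hi$.

\subsection{Dual Problem Derivation}

The dual problem of \citet{silajev} is to maximise $-F$ over $\mathcal{A}$, where
\begin{equation}\label{dual}
F(\alpha):=\tfrac12\langle\alpha,K\alpha\rangle-\langle\alpha,Y\rangle+\E[\rho(\alpha)],\qquad
\mathcal{A}:=\{\alpha\in\Phi:\ \E[\alpha]=0,\ \lo\le\alpha\le\hi\}.
\end{equation}
The bounds on $\alpha$ read $\sign(Y)\alpha=|\alpha|\le C$ for classification and $|\alpha|\le C$ for regression. The duality gap is therefore $L+F$.

\begin{theorem}[Gap Identity]\label{gap-theorem}
Let $W\in\mathcal{W}$, $b\in\mathbb{R}$ and $\alpha\in\Phi$ satisfy $b\,\E[\alpha]=0$, and put $r:=Y-TW-b$. Then
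\begin{equation}\label{gap}
L(W,b)+F(\alpha)=\tfrac12\|W-T^*\alpha\|^2+\E[\ell(r)-\alpha r+\rho(\alpha)].
\end{equation}
\end{theorem}

\begin{proof}
Substitute $\langle\alpha,K\alpha\rangle=\|T^*\alpha\|^2$ and $\langle\alpha,Y\rangle=\langle T^*\alpha,W\rangle+\E[\alpha r]$ into \eqref{dual}, and add \eqref{primal}.
\end{proof}

For $\alpha\in\mathcal{A}$, the integrand in \eqref{gap} is non-negative by \eqref{max}, so $L(W,b)\ge-F(\alpha)$. Equality holds exactly when $W=T^*\alpha$ and $\alpha$ attains the maximum that defines $\ell(r)$, where now $r=Y-K\alpha-b$. A concave function on an interval is maximal at a point exactly when it increases in neither available direction. In terms of the one-sided derivatives $\rho'_-\le\rho'_+$, the condition is that $r\le\rho'_+(\alpha)$ on $\{\alpha<\hi\}$ and $r\ge\rho'_-(\alpha)$ on $\{\alpha>\lo\}$. Accordingly, we set
\begin{align*}
\Delta_\uparrow&:=Y-K\alpha-\rho'_+(\alpha),& b^-&:=\esssup\{\Delta_\uparrow:\alpha<\hi\},\\
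\Delta_\downarrow&:=Y-K\alpha-\rho'_-(\alpha),& b^+&:=\essinf\{\Delta_\downarrow:\alpha>\lo\},
\end{align*}
with $b^-=-\infty$ or $b^+=+\infty$ if the relevant event is null. We have shown that, for $\alpha\in\mathcal{A}$,
\begin{equation}\label{zero-gap}
L(W,b)\ge-F(\alpha),\quad\text{with equality if and only if }\ W=T^*\alpha\ \text{ and }\ b^-\le b\le b^+.
\end{equation}
Inserting $\rho=0$ and $\rho=\varepsilon|\cdot|$ gives the thresholds $b^\pm_{\text{bin}}$ and $b^\pm_{\text{reg}}$ of \citet{silajev}.

\subsection{Optimal Solution}

The function $F$ is convex and continuous, and $\mathcal{A}$ is closed, bounded, convex and contains $0$. This has the following standard consequence.

\begin{lemma}[Dual Minimiser]\label{existence}
The function $F$ attains its minimum on $\mathcal{A}$.
\end{lemma}

Call the problem \emph{degenerate} if $\lo=0$ almost surely or $\hi=0$ almost surely. This happens only if $C=0$, or in classification with one of the two classes absent.

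\begin{theorem}[Strong Duality and Optimal Solutions]\label{duality}
Let $\alpha$ minimise $F$ on $\mathcal{A}$. Then $\inf L=-F(\alpha)$, and the minimisers of $L$ are exactly the pairs $(\langle Z_X,\alpha\rangle,b)$ with $b\in\mathbb{R}$ and $b^-\le b\le b^+$. If the problem is not degenerate, such a pair exists.
\end{theorem}

\begin{proof}
We first show that $b^-\le b^+$. Otherwise, choose a real $c$ with $b^+<c<b^-$ and put
\[
u:=(\hi-\alpha)\,\mathbb{I}\{\Delta_\uparrow>c\},\qquad v:=(\alpha-\lo)\,\mathbb{I}\{\Delta_\downarrow<c\}.
\]
These variables are bounded and non-negative. They have positive means by the choice of $c$, and $uv=0$ because $\Delta_\uparrow\le\Delta_\downarrow$. Move mass $t$ from the support of $v$ to the support of $u$:
\[
\alpha_t:=\alpha+t\left(\frac{u}{\E[u]}-\frac{v}{\E[v]}\right),\qquad 0\le t\le\min(\E[u],\E[v]).
\]
Then $\E[\alpha_t]=0$ and $\lo\le\alpha-v\le\alpha_t\le\alpha+u\le\hi$, so $\alpha_t\in\mathcal{A}$. Differentiating \eqref{dual} from the right, with bounded convergence for the term in $\rho$, gives
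\[
\frac{d}{dt}F(\alpha_t)\Big|_{t=0^+}=-\frac{\E[\Delta_\uparrow u]}{\E[u]}+\frac{\E[\Delta_\downarrow v]}{\E[v]}<-c+c=0.
\]
This contradicts the minimality of $\alpha$.

If the problem is not degenerate, then $\E[\lo]<\E[\alpha]<\E[\hi]$. Neither $\{\alpha<\hi\}$ nor $\{\alpha>\lo\}$ is then null, so $-\infty<b^-\le b^+<\infty$, and $(T^*\alpha,b^-)$ gives equality in \eqref{zero-gap}. If it is degenerate, then $\mathcal{A}=\{0\}$ and $F(\alpha)=0$, while $L(0,b)\to0$ by dominated convergence as $b\to+\infty$ (if $\lo=0$) or $b\to-\infty$ (if $\hi=0$). In either case $\inf L=-F(\alpha)$, and \eqref{zero-gap} lists the minimisers.
\end{proof}

\subsection{Divergence Connection}

Write the penalty as $\rho=\frac{\varepsilon}{2}m^2$, where $m(a):=\sign(a)\sqrt{2|a|}$ for regression, and $m:=0$ with any $\varepsilon>0$ for classification. For $\alpha\in\Phi$, \citet{silajev} compares two laws of $(Z_X,R,\alpha)$, where $R$ is an auxiliary real variable:
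\[
\begin{array}{lll}
\text{under }\mathbb{Q}:&Z_X\sim N_\Phi(Y,K),&R\,|\,\alpha\sim N(0,1/\varepsilon),\\[2pt]
\text{under }\mathbb{P}^\alpha:&Z_X\sim N_\Phi(K\alpha,K),&R\,|\,\alpha\sim N(m(\alpha),1/\varepsilon).
\end{array}
\]
Under both, $\alpha$ keeps its original law and $Z_X$ is independent of $(R,\alpha)$. The means $Y$ and $K\alpha$ are fixed vectors of $\Phi$.

As in that paper, we now assume that $Y$ lies in the Cameron--Martin space $\operatorname{Im}(K^{1/2})$. This means that $Y=\sum_i\sqrt{\lambda_i}\eta_ie_i$ with $\|Y\|_K^2:=\sum_i\eta_i^2<\infty$. By Lemma~\ref{operator}, the variable $U:=\sum_i\eta_iZ_i\in\mathcal{G}$ interpolates the targets: $TU=Y$ and $\|U\|=\|Y\|_K$.

\begin{theorem}[The Divergence is a Duality Gap]\label{divergence}
If $Y\in\operatorname{Im}(K^{1/2})$, then for every $\alpha\in\Phi$
\begin{equation}\label{main}
D_{Z_X,R,\alpha}[\mathbb{Q}\|\mathbb{P}^\alpha]=L(U,0)+F(\alpha)=F(\alpha)+\tfrac12\|Y\|_K^2.
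\end{equation}
The dual problems of support vector classification and regression are therefore the minimisation of this divergence over $\mathcal{A}$. For classification, the divergence equals $D[N_\Phi(Y,K)\|N_\Phi(K\alpha,K)]$.
\end{theorem}

\begin{proof}
Lemma~\ref{shift} with $W=T^*\alpha$ gives $D_{Z_X}=\frac12\|U-T^*\alpha\|^2$. The logarithm of the density between the two laws of $(R,\alpha)$ is $\frac{\varepsilon}{2}((R-m(\alpha))^2-R^2)=\rho(\alpha)-\varepsilon m(\alpha)R$. Its mean under $\mathbb{Q}$ is $D_{R,\alpha}=\E[\rho(\alpha)]$, which is zero for classification. At $(W,b)=(U,0)$ the residual $r$ vanishes, and $\ell(0)=0$. So the right side of \eqref{gap} is $D_{Z_X}+D_{R,\alpha}$, and $L(U,0)=\frac12\|Y\|_K^2$.
\end{proof}

\subsection{Kernel Ridge Regression}

Now fix $b=0$, remove all constraints on $a$ and $\alpha$, and take $m(a):=a$. Then $\rho(a)=\frac{\varepsilon}{2}a^2$ and $\ell(r)=r^2/(2\varepsilon)$, so $L(W,0):=\frac12\|W\|^2+\E[\ell(Y-TW)]$ is the kernel ridge objective. The proofs of \eqref{gap} and \eqref{main} apply unchanged, and for $Y\in\operatorname{Im}(K^{1/2})$ they give
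\[
D_{Z_X,R,\alpha}[\mathbb{Q}\|\mathbb{P}^\alpha]=\tfrac12\langle\alpha,(K+\varepsilon I)\alpha\rangle-\langle\alpha,Y\rangle+\tfrac12\|Y\|_K^2.
\]
The gap \eqref{gap} becomes $\frac12\|W-T^*\alpha\|^2+\frac{1}{2\varepsilon}\|Y-TW-\varepsilon\alpha\|^2$, which vanishes exactly when $W=T^*\alpha$ and $(K+\varepsilon I)\alpha=Y$. The operator $K+\varepsilon I$ is invertible, as it multiplies $e_i$ by $\lambda_i+\varepsilon$ and the orthogonal complement of the $e_i$ by $\varepsilon$. The unique minimiser of the divergence is thus the kernel ridge solution $(K+\varepsilon I)^{-1}Y$.

\subsection{Finite Dimensions}

Suppose that $(X,Y)$ takes $n$ distinct values $(x_j,y_j)$ with probabilities $p_j>0$, and let $G_{jk}:=\sum_i\lambda_i\phi_i(x_j)\phi_i(x_k)$ be the Gram matrix. If $\alpha$ takes the value $\alpha_j$ at the $j$th point and $\alpha'_j:=p_j\alpha_j$, then $K\alpha$ takes the value $(G\alpha')_j$ there. When the Gaussian measure is non-degenerate, that is, when $G$ is invertible, $K$ is onto and the hypothesis on $Y$ holds automatically. For regression, \eqref{main} then reads
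\[
D_{Z_X,R,\alpha}[\mathbb{Q}\|\mathbb{P}^\alpha]=\frac12\sum_{j,k}\alpha'_jG_{jk}\alpha'_k-\sum_j\alpha'_jy_j+\varepsilon\sum_j|\alpha'_j|+\frac12y^\top G^{-1}y,
\]
and the constraints are $\sum_j\alpha'_j=0$ and $|\alpha'_j|\le Cp_j$. For classification, the term in $\varepsilon$ is absent and $\sign(y_j)\alpha'_j=|\alpha'_j|$ is also required. With $p_j=1/n$, these are the classical duals with constant $C/n$.

\section{Conclusion}\label{conclusion}

The identity \eqref{gap} yields the main result of \citet{silajev} in its original generality. At a dual minimiser it gives strong duality and the optimal solutions, and at the interpolant it gives the divergence. The argument also shows that the set of optimal offsets, which that paper allows to be empty, is a non-empty compact interval outside the degenerate cases. Table~\ref{summary} lists what replaces each tool of the original proof.

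\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{0.19\linewidth}|p{0.39\linewidth}|p{0.31\linewidth}|}
\hline
\textbf{Step}&\textbf{\citet{silajev}}&\textbf{This paper}\\\hline
Defining $Z(X)$&Martingale convergence&An orthogonal series\\\hline
Dual objective&Three conjugates; interchange of infimum and integral&Completing the square in \eqref{gap}\\\hline
Optimal solutions&Sub-differentials; interchange of sub-differential and integral&The case of a zero gap in \eqref{gap}\\\hline
Strong duality&Fenchel's theorem and its constraint qualification&One transfer of mass at a dual minimiser\\\hline
Divergence&Feldman--H\'ajek theorem; general Gaussian divergence formula&A moment generating function, and \eqref{gap} at $(U,0)$\\\hline
\end{tabular}
\caption{The steps of the original proof and their replacements.}
\label{summary}
\end{table}

\section{Appendix}\label{appendix}

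\begin{proof}[Proof of Lemma~\ref{operator}]
By the Cauchy--Schwarz inequality, the series $WZ(X)=\sum_i\sqrt{\lambda_i}WZ_ie_i$ converges in $L^1$, so it can be conditioned on $X$ term by term. As $WZ_i$ is independent of $X$, this gives
\[
TW=\sum_i\sqrt{\lambda_i}\langle W,Z_i\rangle e_i.
\]
Bessel's inequality shows that $T$ is bounded. From the formula we read off $TZ_i=\sqrt{\lambda_i}e_i$ and $T^*h=\sum_i\sqrt{\lambda_i}\langle h,e_i\rangle Z_i=\langle Z_X,h\rangle$, and hence $TT^*=K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{shift}]
Each $V\in\mathcal{G}$ is an $L^2$ limit of centred normal variables, so it is centred normal and $\E[e^V]=e^{\|V\|^2/2}$. Thus $d\mathbb{M}^W:=e^{W-\|W\|^2/2}\,d\mathbb{P}$ is a probability measure, and for $t\in\mathbb{R}$
\[
\E_{\mathbb{M}^W}[e^{tV}]=e^{(\|tV+W\|^2-\|W\|^2)/2}=e^{t\langle V,W\rangle+t^2\|V\|^2/2}.
\]
So $V\sim N(\langle V,W\rangle,\|V\|^2)$ under $\mathbb{M}^W$. Taking $V=T^*h=\langle Z_X,h\rangle$ shows that $Z_X\sim N_\Phi(TW,K)$ under $\mathbb{M}^W$, and likewise for $U$. The density $d\mathbb{M}^U/d\mathbb{M}^W$ is a function of $Z_X$, and that function is therefore the density between the two laws of $Z_X$. Hence their divergence is
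\[
\E_{\mathbb{M}^U}[U-W]-\tfrac12\|U\|^2+\tfrac12\|W\|^2=\langle U-W,U\rangle-\tfrac12\|U\|^2+\tfrac12\|W\|^2=\tfrac12\|U-W\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{existence}]
On $\mathcal{A}$ we have $\|\alpha\|\le C$ and $F(\alpha)\ge-C\|Y\|$. The sets $\mathcal{A}_n:=\{\alpha\in\mathcal{A}:F(\alpha)\le\inf_{\mathcal{A}}F+1/n\}$ are therefore non-empty, and they are closed, convex and decreasing. Let $\alpha_n$ be the point of least norm in $\mathcal{A}_n$. For $k\ge n$ we have $\alpha_k\in\mathcal{A}_n$, so $\langle\alpha_n,\alpha_k-\alpha_n\rangle\ge0$, which gives $\|\alpha_k-\alpha_n\|^2\le\|\alpha_k\|^2-\|\alpha_n\|^2$. The norms are thus non-decreasing and bounded, and $(\alpha_n)$ is a Cauchy sequence. Its limit lies in every $\mathcal{A}_n$, so it minimises $F$.
\end{proof}

\end{document}
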